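# FALSE MAXIMA IN THE DUAL PROBLEMS OF GENERALIZED LAGRANGIANS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which shifted penalties $\varrho\Psi(p-v)$, with $\varrho$ fixed, give a dual function free of false maxima for every primal problem, convex or not. Here $\Psi$ is continuous, bounded below and superlinear, and the constraint space has dimension at least two. For equality constraints in a normed space exactly the quadratic $\Psi$ qualify; neither convexity nor smoothness is assumed. For inequality constraints in $R^n$, a differentiable, strictly convex $\Psi$, even in each variable, qualifies if and only if it is a sum of functions of one variable whose second derivatives are positive and log-concave on $(0,\infty)$. For inequalities in a Banach lattice with smooth and strictly convex dual, $\|\cdot\|^\alpha$ qualifies if and only if the lattice is an $L^\alpha$ space and $\alpha\ge2$. As an application, every strictly convex, superlinear, nonquadratic transport cost $\Psi(x-x')$ on $R^n$, $n\ge2$, admits smooth positive densities with no continuous optimal map.

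## 0. INTRODUCTION

Kurcyusz [7] associated a Lagrangian with each shifted penalty $\varrho\Psi(p-v)$, for problems which may be nonconvex, integer or infinite dimensional. His examples are functionals on lattices, powers of a Hilbert norm, and the separable penalties of Mangasarian [13]. His method of multipliers keeps $\varrho$ fixed and searches over the shifts $v$. For the square of a Hilbert norm the dual function is concave in $v$, whatever the primal problem [16] [17]. For other penalties the existence of multipliers has been studied [3], but existence does not guarantee that a local search will find one. We ask for which $\Psi$ the dual function never has a false maximum, and answer this for the three families just named, under growth and regularity assumptions.

For two or more equality constraints, only quadratics qualify among continuous superlinear penalties bounded below (Theorem 2.1). For inequalities there is an infinite dimensional family. Among differentiable, strictly convex, superlinear lattice penalties on $R^n$, the requirement forces the separable form and then reduces to log-concavity of the second derivatives (Theorem 3.1). For powers of norms this singles out the spaces $L^\alpha$, $\alpha\ge2$, among lattices with smooth and strictly convex dual (Theorem 4.1). Throughout, $\varrho$ is arbitrary but fixed, and the unfavourable problems depend on it.

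The closest earlier work belongs to optimal transport, where a set of multipliers is called a $c$-subdifferential, with $c(p,v)=\varrho\Psi(p-v)$. For nondegenerate $C^4$ costs on suitably convex domains, Loeper [11] proved that connectedness of these sets is equivalent to the weak form of the Ma-Trudinger-Wang condition [12], and is necessary for continuity of optimal maps; see also [6]. This condition is a fourth order inequality, to be checked cost by cost. Khan, Zhang and Zheng [5] analysed it for radial convex $\Psi$ and gave nonquadratic examples of linear growth. Léger, Todeschi and Vialard [9] treat the stronger condition of nonnegative cross-curvature without smoothness; their results imply that a squared norm satisfying it is Hilbertian. Theorem 2.1 determines all superlinear translation invariant costs with the weaker, connectedness property. We do not know of an earlier statement of this result, even for smooth costs, or of the splitting in Theorem 3.1.

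## 1. PRELIMINARIES

Let $P$ be a real normed space, $D\subset P$ a convex cone containing $0$, and $D^*$ its dual cone. A *penalty* is a continuous function $\Psi:P\to R$, bounded below, with $\Psi(p)/\|p\|\to\infty$ as $\|p\|\to\infty$. A *problem* is

$$\text{minimize } Q(y)\text{ over } y\in Y \quad\text{subject to}\quad p_0-S(y)\in D,$$

where $Y\ne\emptyset$, $Q:Y\to R$ and $S:Y\to P$ are arbitrary. It is *finite* if $Y$ is finite. The Lagrangian of [7] is

$$Q(y)+\varrho\Psi_D(S(y)-v)-\varrho\Psi(p_0-v),\qquad \Psi_D(q)=\inf_{d\in D}\Psi(q+d).$$

Divide by $\varrho$, absorb $p_0$ into $S$, and use the variable $z=p_0-v$. The Lagrangian and the *dual function* become

$$L(y,z)=Q(y)+G_{S(y)}(z),\qquad \hat L(z)=\inf_{y\in Y}L(y,z),$$

where

$$G_h(z)=\Psi_D(z+h)-\Psi(z).$$

Thus dual functions are exactly the infima of nonempty families of functions $G_h+\text{const}$. They are u.s.c. with values in $[-\infty,\infty)$, and their class is closed under infima and addition of constants. Since $G_{S(y)}\le0$ for feasible $y$, $\hat L$ never exceeds the optimal value. A *multiplier* is a point where $\hat L$ is finite and equals that value.

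In infinite dimension suprema need not be attained, so we describe false maxima as follows. A *trap* of $\hat L$ is a bounded open set $U$ with

$$\sup_{\partial U}\hat L<\sup_U\hat L<\sup_P\hat L .\tag{1.1}$$

The pair $(\Psi,D)$ is *trap-free* if no dual function has a trap.

**Proposition 1.1**

(a) If all sets $\{\hat L\ge c\}$ are connected, then $\hat L$ has no trap.

(b) If $\dim P<\infty$, a trap contains a local maximum point which is not global. It remains a trap when $Y$ is replaced by any subset containing a suitable finite set.

**Proof.** Insert numbers $c_1$ and $c_2$ strictly into the two gaps of (1.1). The set $\{\hat L\ge c_1\}$ meets $U$ and $P\setminus\overline U$ but not $\partial U$, which proves (a). In finite dimension the maximum over $\overline U$ is attained, necessarily in $U$. Finitely many of the open sets $\{L(y,\cdot)<c_1\}$ cover $\partial U$, and finitely many of the sets $\{L(y,\cdot)<c_2\}$ cover $\overline U$. Keep these $y$. Discarding others can only increase $\hat L$, so (1.1) persists. ∎

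Part (b) of the next statement is analogous to the stability of cross-curvature under submersions, for which see [9].

**Proposition 1.2**

Let $(\Psi,D)$ be trap-free.

(a) $(\Psi,D')$ is trap-free for every convex cone $D'\supset D$.

(b) Suppose $\Psi$ is convex and $\pi:P\to R^2$ is linear, continuous and onto. Then $\psi(x)=\inf\{\Psi(p):\pi p=x\}$ is a convex penalty, and $(\psi,\overline{\pi D})$ is trap-free.

**Proof.** Since $\Psi_{D'}(q)=\inf_{d\in D'}\Psi_D(q+d)$, every dual function for $D'$ is one for $D$. This gives (a).

In (b), $\psi$ is finite, convex and superlinear, and by continuity the closure may be omitted. We have $\inf\{\Psi_D(z+h):\pi h=x\}=\psi_{\pi D}(\pi z+x)$. Hence, for any dual function $\hat L_2$ of $(\psi,\pi D)$,

$$\hat L(z)=\hat L_2(\pi z)+\psi(\pi z)-\Psi(z)$$

is a dual function of $(\Psi,D)$. Its supremum over $\pi^{-1}(x)$ is $\hat L_2(x)$. Suppose $U_2$ is a trap of $\hat L_2$. On $\pi^{-1}(\overline{U_2})$ the first two terms are bounded above, so $\hat L(z)\to-\infty$ there as $\|z\|\to\infty$. Consequently $\pi^{-1}(U_2)\cap\{\|z\|<r\}$ is a trap of $\hat L$ for large $r$. ∎

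## 2. EQUALITY CONSTRAINTS

In this section $D=\{0\}$, so that $G_h(z)=\Psi(z+h)-\Psi(z)$. We call $\Psi$ *quadratic* if $\Psi(p)=(p|p)+\ell(p)+c$, where $\ell\in P^*$ and $(\cdot|\cdot)$ is an inner product inducing an equivalent norm.

The main observation is that very distant constraint values can be used to enclose any segment by a steep wall.

**Proposition 2.1**

For every segment $I\subset P$ and all $\delta,M>0$ there is a dual function $B$ such that $B\ge M$ on $I$, and $B(z)\le-M$ whenever $\operatorname{dist}(z,I)\ge\delta$.

**Proof.** For $\ell\in P^*$ with $\|\ell\|=1$, put $t=\min_I\ell$ and $m(r)=\inf\{\Psi(p):\ell(p)\ge r\}$. The function $m$ is finite and nondecreasing, and $m(r)/r\to\infty$ as $r\to\infty$. Hence there is an $r$ with

$$m(r)-m(r-\delta)\ge 2M+\max_I\Psi-\inf\Psi .$$

The infimum of $G_h(z)$ over $\{h:\ell(h)\ge r-t\}$ equals $m(r+\ell(z)-t)-\Psi(z)$. Therefore

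$$B_\ell(z)=m(r+\ell(z)-t)-m(r)+M+\max_I\Psi-\Psi(z)$$

is a dual function. It is at least $M$ on $I$, and at most $-M$ where $\ell(z)\le t-\delta$. By the separation theorem, each $z$ with $\operatorname{dist}(z,I)\ge\delta$ satisfies the last inequality for some $\ell$. Take $B=\inf_\ell B_\ell$. ∎

**Theorem 2.1**

Let $\dim P\ge2$, $D=\{0\}$, and let $\Psi$ be any penalty. The following are equivalent:

(i) $(\Psi,D)$ is trap-free;

(ii) the set of multipliers of every problem is connected or empty;

(iii) every $G_h$ is quasiconcave;

(iv) $\Psi$ is quadratic.

If they fail and $\dim P<\infty$, some finite problem has both a multiplier and a trap.

**Proof.** Under (iv) each $G_h$ is affine and each $\hat L$ is concave, so (i) and (ii) hold.

*If (iii) fails, so do (i) and (ii).* Take a segment $I=[a,b]$ and $x\in I$ with $G_h(x)<\min\{G_h(a),G_h(b)\}$. Fix a value strictly between these two numbers. Replace $a$ by the point of $[a,x]$ nearest to $x$ where $G_h$ takes this value. Then

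$$G_h(x)<G_h(a)<G_h(b),\qquad G_h\le G_h(a)\ \text{ on }[a,x].$$

Choose $\ell\in P^*$ with $\ell(a)<\ell(b)$ and set

$$U=\{z:\operatorname{dist}(z,I)<\delta,\ \ell(z)<\ell(x)\}.$$

All points of $\overline U$ lie within $O(\delta)$ of the compact set $[a,x]$, and those with $\ell(z)=\ell(x)$ lie within $O(\delta)$ of $x$. So for small $\delta$,

$$\sup_{\overline U}G_h<G_h(b),\qquad \sup\{G_h(z):z\in\overline U,\ \ell(z)=\ell(x)\}<G_h(a).$$

The remaining points of $\partial U$ are at distance $\delta$ from $I$. Take $B$ from Proposition 2.1 with $M>\max_I|G_h|$, and let

$$\hat L=\min\{G_h,\ B,\ G_h(b)\}.$$

Since $G_0=0$, the constant here corresponds to a feasible point of cost $G_h(b)$. We have $\hat L(a)=G_h(a)$ and $\hat L(b)=G_h(b)$. Thus $U$ is a trap and $b$ is a multiplier. Proposition 1.1(b), with this feasible point retained, gives the last assertion of the theorem. If the constant is lowered to $G_h(a)$, then $a\in U$ and $b\notin\overline U$ are multipliers, while no point of $\partial U$ is one. So (ii) fails too.

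*(iii) implies (iv).* Since $G_h(z)=-G_{-h}(z+h)$, each $G_h$ is also quasiconvex. Restrict $z$ and $h$ to a two-dimensional subspace, identified with $R^2$. The open sets $\{G_h<c\}$ are convex and have convex complements, so those which are nonempty and proper are half-planes. Being nested, they have parallel boundaries. Hence $G_h$ is invariant under translations along some unit vector $e_h$.

Let $f$ be the convolution of $\Psi$, on this plane, with a smooth compactly supported probability density. The invariance gives

$$\langle\nabla f(z+h)-\nabla f(z),e_h\rangle=0\qquad\text{for all } z.$$

Replace $h$ by $h/k$, multiply by $k$, and let $k\to\infty$ along a subsequence on which $e_{h/k}$ converges. It follows that, for fixed $h$, all vectors $\nabla^2f(z)h$ lie on one line through $0$.

Since $f$ is superlinear, $\nabla f$ is onto. By Sard's theorem some Hessian $A=\nabla^2f(z_0)$ is invertible. Every $h\neq0$ is then an eigenvector of $A^{-1}\nabla^2f(z)$, so the Jacobian of $F=A^{-1}\nabla f$ is everywhere a multiple of the identity. Thus $F^1$ depends only on $z^1$, $F^2$ depends only on $z^2$, and their derivatives are equal, hence constant. So $f$ is a polynomial of degree at most two. The same is true of $\Psi$ on this plane, as a locally uniform limit of such $f$.

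The odd part of $\Psi$ is therefore linear on every plane through $0$, hence linear on $P$. The even part, less $\Psi(0)$, is a function $q$ which is a quadratic form on every such plane. Continuity and superlinearity give $c\|p\|^2\le q(p)\le C\|p\|^2$ with $c>0$. Since $q$ satisfies the parallelogram law, it comes from an inner product. ∎

## 3. INEQUALITY CONSTRAINTS

Call a penalty on $R^n$ *regular* if it is differentiable and strictly convex. Its Fenchel conjugate $\Psi^*$ is then also a regular penalty, and $\nabla\Psi$ is a homeomorphism of $R^n$ with inverse $z(\lambda)=\nabla\Psi^*(\lambda)$ [15, §26]. We call $\lambda$ the *price*.

The first step is a version, for cones and $C^1$ penalties, of Loeper's passage from connectedness to a maximum principle [11].

**Proposition 3.1**

If $\Psi$ is regular and $(\Psi,D)$ is trap-free, then $\hat L(z(\lambda))$ is quasiconcave on $D^*$ for every dual function $\hat L$.

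**Proof.** It suffices to consider $G_h$. Suppose that $\lambda_t=(1-t)\lambda_0+t\lambda_1\in D^*$ for $0\le t\le1$, that $z_t=z(\lambda_t)$, and that

$$G_h(z_s)<c<\min\{G_h(z_0),G_h(z_1)\}$$

for some $s\in(0,1)$. The quantity $\Delta_t(z)=\Psi(z)+\Psi^*(\lambda_t)-\langle\lambda_t,z\rangle$ is nonnegative and vanishes only at $z_t$. For $\varepsilon\ge0$ consider the problem

$$Y=R^n,\qquad S(y)=y,\qquad Q(y)=\max_{0\le t\le1}\{\varepsilon t-\langle\lambda_t,y\rangle\}.$$

The conjugate of $\Psi_D$ equals $\Psi^*$ on $D^*$. By the minimax theorem the dual function is therefore

$$B_\varepsilon(z)=\max_{0\le t\le1}\{\varepsilon t-\Delta_t(z)\}.$$

Set $\hat L_\varepsilon=\min\{G_h-c,B_\varepsilon\}$ and $U=\{z(\lambda):|\lambda-\lambda_0|<|\lambda_s-\lambda_0|\}$. The compact set $\partial U$ meets the arc $\{z_t\}$ only at $z_s$, so $\max_{\partial U}\hat L_0<0$. Since $\hat L_\varepsilon\le\hat L_0+\varepsilon$, for small $\varepsilon>0$ we have

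$$\max_{\partial U}\hat L_\varepsilon<0\le\hat L_\varepsilon(z_0),\qquad \hat L_\varepsilon(z_1)=\varepsilon .$$

Finally, $B_\varepsilon<\varepsilon$ except at $z_1\notin\overline U$. Thus $U$ is a trap, a contradiction. ∎

**Proposition 3.2**

Let $\Psi$ be a regular penalty on $R^2$, even in each variable, with $\Psi(0)=0$. If $(\Psi,R^2_+)$ is trap-free, then $\Psi(a,b)=\Psi(a,0)+\Psi(0,b)$.

**Proof.** Write $(\lambda,\mu)=\nabla\Psi(a,b)$. Then $\lambda$ has the sign of $a$, $\mu$ has the sign of $b$, and $\Psi_D(q)=\Psi(q^+)$. Below all four variables are nonnegative. Put

$$E(a,b)=\Psi(a,b)-\Psi(0,b),\qquad e(\lambda,\mu)=E(z(\lambda,\mu)).$$

*Step 1. Two convexity properties.* The infimum of $G_h$ over $\{h^2=0\}$ is $-E$. By Proposition 3.1, $e$ is quasiconvex.

For $r\ge0$ the infimum over $\{h^1=r\}$ is $\Psi(a+r,0)-\Psi(a,b)$, so this function is quasiconcave in $(\lambda,\mu)$. If $a'>a$, then $\Psi(a'+r,0)-\Psi(a+r,0)\to\infty$ as $r\to\infty$. Hence $a$ cannot be smaller at an inner point of a segment of prices than at both ends. In other words, $a$ is a quasiconcave function of $(\lambda,\mu)$.

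*Step 2. The level curves of $a$.* Let $F(a,\mu)=\min_b\{\Psi(a,b)-\mu b\}$. The minimizer $b(a,\mu)$ is unique and continuous, and increases from $0$ to $\infty$ with $\mu$. So $F$ is $C^1$, with

$$\partial_\mu F=-b(a,\mu),\qquad \partial_aF=\partial_1\Psi(a,b(a,\mu))=:\phi_a(\mu).$$

For fixed $\mu$, the map $a\mapsto\phi_a(\mu)$ is the inverse of the increasing map $\lambda\mapsto\partial_1\Psi^*(\lambda,\mu)$. The upper level sets of $a$ are thus the sets $\{\lambda\ge\phi_a(\mu)\}$. By Step 1 each $\phi_a$ is convex.

Since $\partial_\mu F(a,0)=0$, for $a_1<a_2$ we have

$$\int_{a_1}^{a_2}\frac{\phi_a(\mu)-\phi_a(0)}{\mu}\,da=\Big[\frac{F(a,\mu)-F(a,0)}{\mu}\Big]_{a=a_1}^{a=a_2}\longrightarrow0\qquad(\mu\downarrow0).$$

The integrands are continuous in $a$ and decrease as $\mu\downarrow0$. By monotone convergence $\phi_a'(0+)$ has zero integral over every interval. Hence

$$\phi_a'(0+)=0\quad\text{for almost all }a.\tag{3.1}$$

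For these $a$ the function $\phi_a$ is nondecreasing, so $\partial_1\Psi(a,b)\ge\partial_1\Psi(a,0)$ for all $b$. Integration gives

$$E(a,b)\ge E(a,0)\quad\text{for all }a,b.\tag{3.2}$$

*Step 3. The function $e$ does not depend on $\mu$.* The function $w(\lambda)=e(\lambda,0)$ increases strictly and continuously from $0$ to $\infty$. Fix $a>0$ satisfying (3.1). Put $\lambda_0=\phi_a(0)$ and $c=w(\lambda_0)=E(a,0)$.

The set $C=\{e<c\}$ is convex and open relative to the quadrant. It contains the half-axis $\lambda=0$ and the points $(\lambda,0)$ with $\lambda<\lambda_0$. Hence it contains the strip $\{\lambda<\lambda_0\}$. By (3.2) it misses the curve $\lambda=\phi_a(\mu)$.

Suppose $C$ is larger than the strip. By openness it contains a point $(\lambda_1,\mu_1)$ with $\lambda_1>\lambda_0$ and $\mu_1>0$. It then contains the interior of the triangle with vertices $(\lambda_0,0)$, $(0,\mu_1)$, $(\lambda_1,\mu_1)$. But $\phi_a(\mu)=\lambda_0+o(\mu)$, so the curve enters that interior, a contradiction.

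Thus $C$ is the strip, and $e(\lambda_0,\mu)=c$ for all $\mu$ by continuity. The numbers $\lambda_0$ considered are dense, so $e(\lambda,\mu)=w(\lambda)$ everywhere.

*Step 4. Integration.* We have shown that $\partial_aE=\lambda=w^{-1}(E)$. Moreover $E(0,b)=0$, and $E(a,b)>0$ for $a>0$. Separating variables,

$$\int_0^{E(a,b)}\frac{ds}{w^{-1}(s)}=a .$$

Therefore $E(a,b)$ does not depend on $b$. ∎

**Proposition 3.3**

Let $P$ be a Banach lattice with positive cone $D$, and let $\Psi$ be a convex penalty. Suppose $\Psi^*$ is Gateaux differentiable and strictly convex, $\Psi^*(0)=0$, and $\Psi^*(\lambda)=\Psi^*(|\lambda|)$. If $(\Psi,D)$ is trap-free, then

$$\Psi^*(\lambda_1+\lambda_2)=\Psi^*(\lambda_1)+\Psi^*(\lambda_2)\quad\text{whenever }\lambda_1\wedge\lambda_2=0 .$$

**Proof.** Assume $\lambda_1,\lambda_2\ne0$ and apply Proposition 1.2(b) to $\pi=(\lambda_1,\lambda_2)$. The functional $s\lambda_1+t\lambda_2$ is positive exactly when $s,t\ge0$. By the bipolar theorem, $\overline{\pi D}=R^2_+$. The conjugate of $\psi$ is

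$$\psi^*(s,t)=\Psi^*(s\lambda_1+t\lambda_2).$$

It is differentiable, strictly convex, even in each variable and zero at $0$. Hence $\psi$ has the same properties. By Proposition 3.2, $\psi$ is separable, and then so is $\psi^*$. ∎

We can now treat any mixture of inequalities and equalities. For $0\le m\le n$ let

$$D_m=\{p\in R^n:\ p^i\ge0\text{ for }i\le m,\ \ p^i=0\text{ for }i>m\}.$$

**Theorem 3.1**

Let $n\ge2$ and let $\Psi$ be a regular penalty on $R^n$, even in each variable. Then $(\Psi,D_m)$ is trap-free if and only if

$$\Psi(p)=\Psi(0)+\sum_{i=1}^n\zeta_i(p^i),\qquad \zeta_i(0)=0,$$

where

(a) for $i\le m$, $\zeta_i$ is $C^2$ on $(0,\infty)$, and $\zeta_i''$ is positive and log-concave there;

(b) for $i>m$, $\zeta_i(t)=c_it^2$ with $c_i>0$.

In that case $\hat L(z(\lambda))$ is concave on $D_m^*$ for every problem, and every local maximum of $\hat L$ with finite value is global.

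Condition (a) amounts to concavity of $1/(\zeta_i^*)''$ on $(0,\infty)$. That condition is known from the joint convexity of Bregman distances [1] and from functional inequalities [8].

**Proof.** We may take $\Psi(0)=0$. For separable $\Psi$ and $\lambda\in D_m^*$,

$$G_h(z(\lambda))=\sum_i g_i(\lambda^i,h^i),\qquad g_i(\zeta_i'(t),u)=\bar\zeta_i(t+u)-\zeta_i(t).\tag{3.3}$$

Here $\bar\zeta_i(t)=\zeta_i(t^+)$ for $i\le m$, and $\bar\zeta_i=\zeta_i$ for $i>m$.

*Sufficiency.* For $i>m$ the function $g_i(\cdot,u)$ is affine. For $i\le m$, let $\kappa=\zeta_i''$ on $(0,\infty)$ and $\kappa=0$ elsewhere. Then $\kappa$ is log-concave on $R$. At $\lambda=\zeta_i'(t)>0$,

$$\partial_\lambda g_i(\lambda,u)=\int_0^u\frac{\kappa(t+s)}{\kappa(t)}\,ds .$$

The integrand is nonincreasing in $t$ for $s>0$ and nondecreasing for $s<0$. The integral is therefore nonincreasing for either sign of $u$, and $g_i(\cdot,u)$ is concave on $[0,\infty)$. By (3.3), every $\hat L(z(\lambda))$ is concave on $D_m^*$. Note that $z(\cdot)$ maps $D_m^*$ homeomorphically onto itself.

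If $z\notin D_m^*$, move its negative coordinates with $i\le m$ linearly to zero. Along this path $\Psi_D(z+h)$ does not decrease for any $h$, while $\Psi(z)$ strictly decreases. So $\hat L$ strictly increases if its initial value is finite. Hence finite local maxima lie in $D_m^*$ and are global, and all sets $\{\hat L\ge c\}$ are path connected. Apply Proposition 1.1(a).

*Necessity.* By Proposition 1.2(a), $(\Psi,R^n_+)$ is trap-free. Proposition 3.3 and induction show that $\Psi^*$ is separable. Hence so is $\Psi$, and (3.3) applies.

We next show that each $g=g_i(\cdot,u)$ is concave. This step is in the spirit of Debreu and Koopmans [2]. Choose $j\ne i$. On $[0,\infty)$ the function $\tilde g=g_j(\cdot,1)$ is continuous and strictly increasing, and $\tilde g(\mu)\ge\mu$. Let $\omega$ be its inverse, extended by zero to the left. Then $0\le\omega(r)\le r^+$, and $\omega(r)\to\infty$ as $r\to\infty$.

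Let $g_-,g_+,g_0$ be the values of $g$ at two points $\lambda_-,\lambda_+$ and at their midpoint. By Proposition 3.1, $g(\lambda)+\tilde g(\mu)$ is quasiconcave. For large $r$ it equals $r$ at both points $(\lambda_\pm,\omega(r-g_\pm))$, and so

$$\omega(r-g_-)+\omega(r-g_+)-2\omega(r-g_0)\ge0 .$$

The left side vanishes for large negative $r$. Multiply it by $e^{-sr}$ and integrate over $R$. With $\Lambda(s)=\int\omega(r)e^{-sr}dr$ we obtain, for some constant $C$,

$$s\Lambda(s)\cdot\frac{e^{-sg_-}+e^{-sg_+}-2e^{-sg_0}}{s}\ge-C,\qquad0<s\le1 .$$

As $s\downarrow0$, the first factor tends to $\infty$ and the second to $2g_0-g_--g_+$. This number is therefore nonnegative, and the continuous function $g$ is concave.

Write $\zeta=\zeta_i$. If $i>m$, the function $g_i(\lambda,u)-u\lambda$ is concave and nonnegative on the whole line, hence constant. This means that

$$\zeta(t+u)-\zeta(t)-\zeta(u)=u\zeta'(t).$$

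The left side is symmetric in $t$ and $u$, so $\zeta'$ is linear and (b) holds.

If $i\le m$, consider for $u>0$ the nonnegative concave functions $A_u(\lambda)=2u^{-2}(g_i(\lambda,u)-u\lambda)$ on $(0,\infty)$. They satisfy

$$A_u(\zeta'(t))=\frac2{u^2}\int_0^u\big(\zeta'(t+s)-\zeta'(t)\big)\,ds.\tag{3.4}$$

As $u=1/k\to0$, this has a finite limit wherever the monotone function $\zeta'$ is differentiable, hence on a dense set. Concave functions converging on a dense subset of an open interval converge locally uniformly [15, Theorem 10.8]. Let $A\ge0$ be the concave limit.

The right side of (3.4) tends to $\zeta''$ in distributions. Thus $\zeta''=A\circ\zeta'$, and $\zeta$ is $C^2$ on $(0,\infty)$. Strict convexity excludes $A\equiv0$, so $A>0$ by concavity. Finally, the right derivative of $\log\zeta''$ at $t$ is $A'_+(\zeta'(t))$, which is nonincreasing. This proves (a). ∎

## 4. POWERS OF NORMS

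For equality constraints, Theorem 2.1 admits $\|\cdot\|^\alpha$, $\alpha>1$, only when $\alpha=2$ and the norm comes from an inner product. For lattice inequalities each $\alpha\ge2$ has its own admissible spaces.

**Theorem 4.1**

Let $P$ be a Banach lattice with positive cone $D$ and $\dim P\ge2$. Suppose its dual norm is smooth and strictly convex, and let $\alpha>1$. Then $(\|\cdot\|^\alpha,D)$ is trap-free if and only if $\alpha\ge2$ and $P$ is order isometric to a space $L^\alpha(\nu)$.

**Proof.** Let $1/\alpha+1/\beta=1$.

*Sufficiency.* In $L^\alpha(\nu)$ we have $\Psi_D(q)=\int(q^+)^\alpha d\nu$. Formula (3.3) holds with an integral in place of the sum, $\zeta(t)=|t|^\alpha$ and $\lambda=\alpha z^{\alpha-1}$. Since $t^{\alpha-2}$ is log-concave, every $\hat L$ is concave in $\lambda\in L^\beta_+$. The map $\lambda\mapsto z$ is continuous onto $L^\alpha_+$, and $\hat L$ does not decrease along the segment from $z$ to $z^+$. Hence the sets $\{\hat L\ge c\}$ are connected.

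*Necessity.* Here $\Psi^*$ is a positive multiple of $\|\cdot\|^\beta$. By Proposition 3.3,

$$\|\lambda_1+\lambda_2\|^\beta=\|\lambda_1\|^\beta+\|\lambda_2\|^\beta\quad\text{whenever }\lambda_1\wedge\lambda_2=0.$$

A Banach lattice with this property is order isometric to some $L^\beta(\nu)$ [10, Theorem 1.b.2]. So $P$ is reflexive and is order isometric to $L^\alpha(\nu)$.

Since $\dim P\ge2$, there is a disjoint pair of nonzero positive functionals. The corresponding trap-free quotient in the proof of Proposition 3.3 is $\psi(a,b)=c_1|a|^\alpha+c_2|b|^\alpha$. Theorem 3.1(a) gives $\alpha\ge2$. ∎

In a Hilbert space an arbitrary cone can be allowed.

**Theorem 4.2**

Let $P$ be a Hilbert space, let $D$ be a convex cone such that $D^*$ is not contained in a line, and let $\alpha>1$. Then $(\|\cdot\|^\alpha,D)$ is trap-free if and only if $\alpha=2$.

**Proof.** *Sufficiency.* For $\alpha=2$ each $G_h$ is an infimum of affine functions.

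*Necessity.* Project orthogonally onto a plane spanned by two vectors of $D^*$. By Proposition 1.2(b) and scaling, we may assume that $P=R^2$, that $D^*$ has interior points, and that $\Psi=|\cdot|^\alpha/\alpha$. Since $\nabla\Psi$ maps $D^*$ onto itself, $\Psi_D=\Psi$ on $D^*$.

Let $\alpha\ne2$ and $\gamma=(\alpha-2)/(\alpha-1)$. For orthonormal $\xi,\xi'$,

$$f(t):=\big\langle\nabla^2\Psi\big(z(\xi+t\xi')\big)\xi,\xi\big\rangle=(1+t^2)^{\gamma/2}\Big(1+\frac{\alpha-2}{1+t^2}\Big).$$

This function is positive and nonconstant on $R$, so it is not concave. Choose $t_0$ with $f''(t_0)>0$. Rotate the pair $\xi,\xi'$ so that $\lambda_0=\xi+t_0\xi'$ lies in the interior of $D^*$. Put $\lambda_s=\lambda_0+s(\xi'-\tfrac12\varepsilon f'(t_0)\xi)$. Uniformly for small $s$, Taylor's formula gives

$$G_{\varepsilon\xi}(z(\lambda_s))=\varepsilon+\tfrac12\varepsilon^2\big(f(t_0+s)-sf'(t_0)\big)+O(\varepsilon^3).$$

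Fix a small $s>0$ and then a small $\varepsilon>0$. The values at $\lambda_s$ and $\lambda_{-s}$ both exceed the value at $\lambda_0$, contrary to Proposition 3.1. ∎

## 5. THE METHOD OF MULTIPLIERS AND OPTIMAL TRANSPORT

Let again $D=\{0\}$. In our notation the algorithm of [7] chooses $y_k$ minimizing $L(\cdot,z_k)$ and sets

$$z_{k+1}=z_k+\eta S(y_k).\tag{5.1}$$

A feasible $y_k$ solves the problem, because $L(y,z)=Q(y)$ for feasible $y$. For a finite problem, call $\hat z$ a *strict multiplier* if all minimizers of $L(\cdot,\hat z)$ are feasible. Although (5.1) does not involve $\Psi$, only quadratic $\Psi$ make it reliable on such problems, among convex penalties.

**Theorem 5.1**

Let $\dim P\ge2$, $D=\{0\}$, and let $\Psi$ be a convex penalty.

(a) If $\Psi$ is quadratic, every finite problem with a strict multiplier is solved in finitely many steps, from any $z_1$, for all sufficiently small $\eta>0$.

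(b) Otherwise there is a problem with three points and a strict multiplier, and a nonempty open set of initial points from which no $y_k$ is feasible, whatever step lengths are used.

**Proof.** Part (a) is the classical perceptron argument [14]. Let $\hat y$ minimize $L(\cdot,\hat z)$. Choose $\delta>0$ with $L(y,\hat z)\ge Q(\hat y)+\delta$ for all infeasible $y$. Always $L(y_k,z_k)\le Q(\hat y)$, so $2(\hat z-z_k|S(y_k))\ge\delta$ when $y_k$ is infeasible. In the inner product norm this gives

$$|z_{k+1}-\hat z|^2\le|z_k-\hat z|^2-\eta\delta+\eta^2\max_y|S(y)|^2 .$$

For small $\eta$ this cannot hold for all $k$.

For (b), Theorem 2.1 provides $x,d$ and oppositely directed nonzero vectors $h_+,h_-$ with $G_d(x+h_\pm)>G_d(x)$. These inequalities are the same as $G_{h_\pm}(x+d)>G_{h_\pm}(x)$. Take $Y=\{h_-,0,h_+\}$, $S(y)=y$ and $Q(0)=0$, and choose $Q(h_\pm)$ so that

$$L(h_\pm,x)<0<L(h_\pm,x+d).$$

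Then $x+d$ is a strict multiplier. For $z_1$ near $x$ we still have $L(h_\pm,z_1)<0$. All iterates lie on the line $z_1+th_+$. By convexity, $L(h_+,\cdot)$ is nondecreasing in $t$ on this line and $L(h_-,\cdot)$ is nonincreasing. So at every point of the line one of them is negative, whereas $L(0,\cdot)=0$. ∎

For $\Psi=|\cdot|^2$ the regularity of optimal transport is classical. The next theorem shows that it extends to no nonquadratic cost of the strictly convex superlinear type studied in [4]. The approximation argument follows Loeper [11]; Theorem 2.1 supplies the obstruction for every such cost.

**Theorem 5.2**

Let $\Psi$ be a strictly convex, nonquadratic penalty on $R^n$, $n\ge2$. There are two probability measures with everywhere positive $C^\infty$ densities and finite transport cost for $c(x,x')=\Psi(x-x')$, such that no optimal plan is concentrated on the graph of a continuous map $R^n\to R^n$.

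**Proof.** Reflect the target, so that the cost is $\Psi(x+z)$. For a continuous cost bounded below, an optimal plan of finite cost has $c$-cyclically monotone support [4, Theorem 2.3]. In particular, any two points $(x,z)$, $(x',z')$ of the support satisfy

$$G_x(z)+G_{x'}(z')\le G_x(z')+G_{x'}(z).\tag{5.2}$$

By Theorem 2.1 some finite minimum $\hat L=\min_j(q_j+G_{h_j})$ has a trap $U$. After adding a constant, $\hat L<0$ on $\partial U$, and $\hat L>0$ at two points $z_0\in U$ and $z_1\notin\overline U$.

Put $d=z_1-z_0$ and $\chi(x)=G_x(z_1)-G_x(z_0)$. Then $\chi(0)=0$, and $\chi$ increases strictly in the direction $d$. A small perturbation of the $h_j$ makes all $\chi(h_j)$ nonzero and preserves the inequalities for $\hat L$. Choose $\varepsilon>0$ such that

$$2|G_x(z)|<\min\{\hat L(z_0),\hat L(z_1)\}\quad\text{for }x\in[-\varepsilon d,\varepsilon d],\ z\in\partial U\cup\{z_0,z_1\}.\tag{5.3}$$

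On the finite set $X=\{h_j\}\cup\{\pm\varepsilon d\}$ define $Tx=z_0$ if $\chi(x)>0$, and $Tx=z_1$ if $\chi(x)<0$. Let $\sigma$ be the uniform measure on $X$, and $\tau$ its image under $T$.

Approximate $\sigma,\tau$ weakly by measures $\sigma_k,\tau_k$ with positive smooth densities for which $\Psi(2\,\cdot)$ is integrable. By convexity the transport costs are finite. Suppose that for each $k$ an optimal plan $\gamma_k$ is concentrated on the graph of a continuous map $T_k$. Its support is then the whole graph.

Along a subsequence, $\gamma_k$ converges weakly to a plan $\gamma$ from $\sigma$ to $\tau$. Each point of the support of $\gamma$ is a limit of points of these graphs, so this support satisfies (5.2). If it were not the graph of $T$, the marginals would force it to contain both a point $(x,z_1)$ with $\chi(x)>0$ and a point $(x',z_0)$ with $\chi(x')<0$. This violates (5.2).

Hence there are $x_k^\pm\to\pm\varepsilon d$ with $T_kx_k^+\to z_0$ and $T_kx_k^-\to z_1$. For large $k$ the curve $T_k([x_k^-,x_k^+])$ meets $\partial U$. A further subsequence gives $\bar x\in[-\varepsilon d,\varepsilon d]$ and $\bar z\in\partial U$ such that (5.2) holds for $(\bar x,\bar z)$ and each $(h_j,Th_j)$. By (5.3),

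$$q_j+G_{h_j}(\bar z)\ge\hat L(Th_j)+G_{\bar x}(\bar z)-G_{\bar x}(Th_j)>0\qquad\text{for all }j .$$

This contradicts $\hat L(\bar z)<0$. ∎

**Corollary 5.1**

Let $\Psi$ be a $C^4$ penalty on $R^n$, $n\ge2$, with positive definite Hessian. If $\Psi(x-x')$ satisfies the weak Ma-Trudinger-Wang condition on $R^n\times R^n$, then $\Psi$ is quadratic.

**Proof.** Since $\nabla\Psi$ is a diffeomorphism of $R^n$, the twist, nondegeneracy and domain convexity hypotheses of Loeper's maximum principle [11] [6] hold. That principle states that every $G_h(z(\lambda))$ is quasiconcave in $\lambda$. Thus all sets $\{\hat L\ge c\}$ are connected. Apply Proposition 1.1(a) and Theorem 2.1. ∎

## 6. EXAMPLES

**Example 1.** Let $P=R^2$, $D=\{0\}$, $\Psi(p)=(p^1)^4+(p^2)^4$ and $S(y)=y$. Consider the following integer problem.

| $y$ | $Q(y)$ | $L(y,z)$ at $z=(-1,1)$ | $\frac14\nabla_zL$ there | $L(y,z)$ at $z=(2,-2)$ |
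|---|---|---|---|---|
| $(1,1)$ | 0 | 14 | $(1,7)$ | 50 |
| $(-1,-1)$ | 0 | 14 | $(-7,-1)$ | 50 |
| $(1,-1)$ | 16 | 14 | $(1,-1)$ | 146 |
| $(0,0)$ | 50 | 50 | $(0,0)$ | 50 |

The point $(2,-2)$ is a multiplier, so there is no duality gap. At $(-1,1)$ the three active gradients span the plane, and their combination with weights $1,1,6$ vanishes. Hence $\hat L$ has there a strict local maximum of value $14$, against the optimal value $50$.

**Example 2.** Take $n\ge2$ inequality constraints and $\Psi(p)=\sum\zeta(p^i)$. By Theorem 3.1, the functions $|t|^\alpha$ with $\alpha\ge2$, $t^2+|t|^3$ and $e^{|t|}-|t|-1$ give no traps. The functions $|t|^\alpha$ with $1<\alpha<2$, $\cosh t-1$ and $t^2+t^4$ do give traps. In particular, a sum of trap-free penalties need not be trap-free.

**Example 3.** The hypotheses on dimension, growth and regularity cannot simply be omitted.

(i) If $P=R$, $D=\{0\}$ and $\Psi$ is convex, every $G_h$ is monotone. So there are no traps.

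(ii) For the linearly growing function $\Psi(p)=\sum\log\cosh p^i$ and $D=\{0\}$, we have $G_h=\sum\log(\cosh h^i+\lambda^i\sinh h^i)$ with $\lambda^i=\tanh z^i$. This is concave in $\lambda$, so there are no traps.

(iii) Let $\Psi=\|\cdot\|_\infty^\alpha$, $\alpha>1$, and $D=R^n_+$. On the segment from $z$ to $\|z\|_\infty(1,\dots,1)$, every $G_h$ is at least $G_h(z)$. On the diagonal ray every $G_h$ is monotone. So this nonregular, nonseparable penalty is trap-free.

## 7. CONCLUSIONS

At a fixed penalty coefficient, and in dimension at least two, the absence of false dual maxima determines the form of a superlinear shifted penalty. Equality constraints require a quadratic. Inequality constraints, within the regular lattice penalties on $R^n$, require a separable penalty with log-concave second derivatives. In the admissible cases of Theorems 2.1, 3.1, 4.1 and 4.2 the dual is a concave program, in the shifts or in the prices, although only a topological property was demanded of it. Lattice penalties which are not regular, such as the one in Example 3(iii), have not been classified here.
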